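# Empirical likelihood confidence regions of arbitrary order for constrained means

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\ldots,X_n$ be independent and identically distributed in $\mathbb R^p$, with mean known to lie in a closed set $\Theta$. For two ordered means, Garg (2026) showed that the constrained empirical likelihood ratio has the limit $\frac12\chi_1^2+\frac12\chi_2^2$ at a boundary point. We first replace this limit by a finite-sample Gaussian approximation for every closed $\Theta$ and every mean in $\Theta$. Its error tends to zero under second moments and is $O(n^{-1/2})$ under fourth moments. For two ordered means we compute the $n^{-1/2}$ term, which shows that the rate is sharp and that Bartlett correction fails on the boundary. Our main result constructs, for every $k$, critical values for the same statistic whose coverage error is $O(n^{-k})$. It assumes that the error law has all moments and an absolutely continuous component. The bound is uniform over all closed sets and all their non-isolated points, so it covers interior, boundary and near-boundary means together.

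## 1 Introduction

Prior knowledge about a mean vector often takes the form of an ordering, a sign condition or some other restriction of the parameter space. Near the boundary of the restricted space, a likelihood ratio behaves like a difference of squared Gaussian distances (Chernoff, 1954). For convex cones this gives chi-bar-square laws (Silvapulle and Sen, 2005).

Empirical likelihood (EL) supplies such ratios without a parametric model (Owen, 1990, 2001). El Barmi (1996) obtained their chi-bar-square limits under smooth inequality constraints. Garg (2026, Theorem 2.6) treated a fully specified boundary point of $\{\mu_1\le\mu_2\}$ under third moments. He also found the limit along sequences approaching the boundary, and left the justification of finite-sample adjustments open. Namkoong (2026) calibrates EL for directionally differentiable functionals. For parametric and quasi-likelihoods, related approximations are given by Mitchell, Allman and Rhodes (2019), Reiersrud et al. (2026), and Lee, Bhattacharya and Subba Rao (2026). These are first-order results.

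Higher-order theory is available in smooth problems. Bartlett correction reduces the coverage error of unrestricted EL to $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991; see also Liu and Chen, 2010). DiCiccio and Romano (1989) adjust the signed root for a scalar parameter. Bootstrap iteration removes further terms (Beran, 1988; Hall and Martin, 1988; Lee and Young, 2003). These arguments expand a distribution function that depends smoothly on the unknown parameters. Such smoothness fails near a boundary, even for a half-plane.

We study the statistic

$$
\ell_{\Theta,n}(\mu)=-2\log\frac{L_n(\mu)}{\sup_{\nu\in\Theta}L_n(\nu)},
$$

where $L_n$ is the EL of the mean and $\Theta\subset\mathbb R^p$ is any closed set. No convexity, boundary smoothness or tangent cone is assumed.

The paper makes three contributions. First, Theorem 2.2 is a Berry–Esseen bound for $\ell_{\Theta,n}$ that is uniform in $\Theta$. It contains Garg's interior, boundary and local limits under weaker assumptions. Second, Proposition 2.3 gives the exact $n^{-1/2}$ term for two ordered means at every distance from the boundary. Third, Theorem 2.7 gives critical values $\hat c_{n,k}(\mu)$ such that, for every $k$ and every $0<\alpha<1/2$,

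$$
\sup_{\Theta,\ \mu_0}\left|\mathbb P\{\ell_{\Theta,n}(\mu_0)\le \hat c_{n,k}(\mu_0)\}-(1-\alpha)\right|=O(n^{-k}).
$$

The supremum is over closed sets and non-isolated true means $\mu_0\in\Theta$, with the error law fixed. We know of no earlier result of this kind for constrained EL.

Several ingredients are borrowed. Calibrating a constrained ratio separately at each candidate is the approach of Feldman and Cousins (1998). Conditional quantiles given a nuisance statistic were used by Moreira (2003), and Moreira and Mourão (2016) construct approximately similar tests from critical value functions. Successive correction of a critical value goes back to Welch (1947). Our additional step is to show that these corrections decrease geometrically in a supremum norm, so that the critical value never has to be differentiated.

Section 2 states the results and proves the two theorems. Section 3 discusses their scope. The remaining proofs are in Appendix A.

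## 2 Empirical likelihood under a closed restriction

Define

$$
L_n(\mu)=\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iX_i=\mu\Big\},\qquad \ell_n=-2\log L_n,
$$

with $\sup\emptyset=0$. The function $\ell_n$ is convex. For $\mu\in\Theta$,

$$
\ell_{\Theta,n}(\mu)=\sup_{\nu\in\Theta}\{\ell_n(\mu)-\ell_n(\nu)\},
$$

and we set $\ell_{\Theta,n}(\mu)=\infty$ if $L_n(\mu)=0$. The assumptions are as follows.

- **(A1)** $X_i=\mu_0+Y_i$, where the $Y_i$ are i.i.d. with law $F$ and mean zero.
- **(A2)** $\Sigma=\operatorname{Var}(Y_i)$ is finite and positive definite.
- **(A3)** All moments of $F$ are finite.
- **(A4)** $F$ has a nonzero absolutely continuous component.

Throughout, $G\sim N_p(0,I)$. For a closed set $K$ containing zero, put

$$
Q_K(g)=\|g\|^2-\operatorname{dist}(g,K)^2=\sup_{h\in K}(2h^\top g-\|h\|^2).
$$

This function is nonnegative and convex, whether or not $K$ is convex. For $\mu\in\Theta$, let

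$$
K_n(\mu)=\sqrt n\,\Sigma^{-1/2}(\Theta-\mu),\qquad H_{n,\mu}(x)=\mathbb P\{Q_{K_n(\mu)}(G)\le x\}.
$$

### 2.1 Bracketing by quadratic projections

Write $\xi_i=\Sigma^{-1/2}Y_i/\sqrt n$ and

$$
W=\sum_i\xi_i,\qquad S=\sum_i\xi_i\xi_i^\top,\qquad M=\sum_i\|\xi_i\|^3,\qquad f(h)=\ell_n(\mu_0+\Sigma^{1/2}h/\sqrt n).
$$

The first lemma is deterministic and treats all sets $\Theta$ at once.

**Lemma 2.1 (Bracketing).** There are constants $\varepsilon_0,C>0$, depending only on $p$, such that the following holds whenever $R\ge1+\|W\|$ and $\varepsilon:=\|S-I\|+R^3M\le\varepsilon_0$.

(a) For $\|h\|\le3R$, put $z_i=\xi_i-h/n$. The equation $\sum_i z_i/(1+\lambda^\top z_i)=0$ has a solution $\lambda(h)$ with $\|\lambda(h)\|\le20R$ and $\max_i|\lambda(h)^\top z_i|\le1/2$. Moreover, $\nabla f=-2\lambda$ and $\|\nabla^2f-2I\|\le C\varepsilon$.

(b) There are vectors $U^\pm$ with $\|U^\pm-W\|\le C\varepsilon R$ such that, for every closed $\Theta\ni\mu_0$,

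$$
Q_{K_n(\mu_0)}(U^-)\le\ell_{\Theta,n}(\mu_0)\le Q_{K_n(\mu_0)}(U^+).
$$

### 2.2 Uniform approximation at interior and boundary points

For $2<r\le4$ and $\tilde Y=\Sigma^{-1/2}Y_1$, define

$$
\delta_{n,r}=\Big[\mathbb E\big\{\|\tilde Y\|^2\min(1,\|\tilde Y\|/\sqrt n)^{r-2}\big\}\Big]^{2/r}.
$$

Under (A2), $\delta_{n,r}\to0$ by dominated convergence. Also $\delta_{n,r}\le(\mathbb E\|\tilde Y\|^r)^{2/r}n^{-(1-2/r)}$.

We use the following result of Shao and Zhang (2022, Theorem 2.1). Let $W^\circ=\sum_i\xi_i^\circ$ have identity covariance, where $\xi^\circ_i$ is a centred function of $X_i$. Let $D$ be a statistic with $\|D\|\le\Delta$, and let $\Delta^{(i)}$ be independent of $X_i$. Then, for every convex $A$,

$$
\begin{aligned}
|\mathbb P(W^\circ+D\in A)-\mathbb P(G\in A)|\le{}&259\sqrt p\sum_i\mathbb E\|\xi_i^\circ\|^3+2\mathbb E(\|W^\circ\|\Delta)\\
&+2\sum_i\mathbb E\big(\|\xi_i^\circ\|\,|\Delta-\Delta^{(i)}|\big).
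\end{aligned}\tag{1}
$$

**Theorem 2.2 (Uniform Berry–Esseen bound).** Under (A1)–(A2), for every $n$, every $r\in(2,4]$ and every closed $\Theta\ni\mu_0$,

$$
\sup_x\big|\mathbb P\{\ell_{\Theta,n}(\mu_0)\le x\}-H_{n,\mu_0}(x)\big|\le C_{p,r}\,\delta_{n,r}.
$$

*Proof.* Constants depend only on $p$ and $r$, and we may assume that $\delta=\delta_{n,r}$ is small. Put $L=n\mathbb E\{\|\xi_1\|^2\min(1,\|\xi_1\|)\}$. Since $\mathbb E\|\tilde Y\|^2\mathbf 1\{\|\tilde Y\|\ge1/2\}\ge3/4$, we have $n^{-1/2}\le CL$. We also have $L\le C\delta$. This is immediate for $r\le3$, and for $r>3$ Hölder's inequality gives $L\le C\delta^{r/(2r-4)}$.

Let $\bar\xi_i=\xi_i\mathbf 1\{\|\xi_i\|\le1\}$. Form $\bar W,\bar S,\bar M$ from these vectors and put $R=1+\|\bar W\|$. Each of

$$
\mathbb P(\bar\xi_i\ne\xi_i\text{ for some }i),\qquad\|\mathbb E\bar W\|,\qquad\|\mathbb E\bar S-I\|,\qquad\mathbb E\bar M
$$

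is at most $L$. Hence $V=\operatorname{Var}(\bar W)$ satisfies $\|V-I\|\le2L$. Set $\xi_i^\circ=V^{-1/2}(\bar\xi_i-\mathbb E\bar\xi_i)$. Then $\|W^\circ-\bar W\|\le CLR$ and $\sum_i\mathbb E\|\xi_i^\circ\|^3\le CL$.

Rosenthal's inequality bounds every moment of $R$ by a constant. The inequality of von Bahr and Esseen (1965), applied entrywise with exponent $r/2$, gives $(\mathbb E\|\bar S-I\|^{r/2})^{2/r}\le C\delta$.

Let a superscript $(i)$ mean that $\bar\xi_i$ is replaced by zero. Then $R\le2R^{(i)}$, so independence gives $\mathbb E(R^5\bar M)\le CL$. Together with Hölder's inequality, this shows that $B=\|\bar S-I\|+\bar M+L$ satisfies

$$
\mathbb E(R^5B)\le C\delta,\qquad \mathbb E\{(R^{(i)})^5B^{(i)}\}\le C\delta .
$$

Let $\Omega$ be the event that no observation is truncated and $R^3B\le\varepsilon_0$. Then $\mathbb P(\Omega^c)\le C\delta$. On $\Omega$, Lemma 2.1 gives $\|U^\pm-W^\circ\|\le\Delta:=CR^4B$. On $\Omega^c$, set $U^\pm=W^\circ$. We have $\mathbb E(\|W^\circ\|\Delta)\le C\delta$ and

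$$
|\Delta-\Delta^{(i)}|\le C(R^{(i)})^4\{\|\bar\xi_i\|B^{(i)}+\|\bar\xi_i\|^2\}.
$$

By independence, the last sum in (1) is at most $C(\delta+L)$. Apply (1) to $U^+$ and $U^-$ with the convex set $A=\{Q_{K_n(\mu_0)}\le x\}$, and use Lemma 2.1(b) on $\Omega$. ∎

If $\Theta-\mu_0$ is a closed convex cone, $H_{n,\mu_0}$ is a fixed chi-bar-square law. In particular, Garg's Theorem 2.6 holds with second moments alone, and with error $O(n^{-1/2})$ under fourth moments.

### 2.3 The second-order term for two ordered means

Let $p=2$ and $\Theta=\{\mu_1\le\mu_2\}$. Let $\sigma^2$ and $\gamma$ be the variance and standardized third moment of $Z_i=X_{2i}-X_{1i}$. Put $\eta=\sqrt n(\mu_{02}-\mu_{01})/\sigma$. Then $H_{n,\mu_0}$ is the distribution function of Garg's local law $Q_\eta(G)$, where

$$
Q_\eta(g)=g_1^2+g_2^2-(g_1+\eta)_-^2,\qquad x_-=\max(-x,0).
$$

**Proposition 2.3 (Second-order term).** Assume (A1)–(A4) and fix $x_0>0$. Uniformly in $\eta\ge0$ and $x\ge x_0$,

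$$
\mathbb P\{\ell_{\Theta,n}(\mu_0)\le x\}=\mathbb P\{Q_\eta(G)\le x\}+\frac{\gamma}{6\sqrt n}\Psi_\eta(x)+O(n^{-1}\log^Cn).
$$

Here $\Psi_0(x)=\pi^{-1}\sqrt x\,e^{-x/2}$. For $\eta>0$, with $\phi$ the standard normal density and $z=(x-v^2+\eta^2)/(2\eta)$,

$$
\Psi_\eta(x)=\int_{v^2<x-\eta^2}\Big[\phi\big(\sqrt{x-v^2}\big)-\phi(z)\{1-(z-\eta)(z-2\eta)\}\Big]\phi(v)\,dv .
$$

Thus the rate $n^{-1/2}$ in Theorem 2.2 is attained when $\gamma\ne0$ and $\eta=0$. All three simulation designs of Garg (2026) have exchangeable errors, so $\gamma=0$ in each of them.

No Bartlett factor removes this term. Let $h_0$ be the density of $\frac12\chi_1^2+\frac12\chi_2^2$. Suppose that deterministic factors $a_n>0$ reduced the boundary error to $o(n^{-1/2})$ at all levels. Then $a_n\to1$, and for each $x>0$,

$$
(a_n-1)xh_0(x)\{1+o(1)\}=-\frac{\gamma\Psi_0(x)}{6\sqrt n}+o(n^{-1/2}).
$$

This is impossible for $\gamma\neq0$, because $xh_0(x)=e^{-x/2}\{\sqrt{x/(8\pi)}+x/4\}$ is not proportional to $\Psi_0(x)$.

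A level-dependent correction does work. The sample skewness $\hat\gamma$ is within $O(n^{-1/2}\log n)$ of $\gamma$ with probability $1-O(n^{-1})$. Hence, if $c$ is the chi-bar-square quantile, the critical value $c-\hat\gamma\Psi_0(c)/\{6\sqrt n\,h_0(c)\}$ has boundary error $O(n^{-1}\log^Cn)$. At the 5% level it is approximately

$$
5.138-0.356\,\hat\gamma/\sqrt n .
$$

### 2.4 Confidence sets of arbitrary order

We return to general $p$ and $\Theta$. Assume (A1)–(A4), fix an integer $k\ge1$, and put $\rho=\log n$. From now on, constants and thresholds for $n$ may depend on $F,k,\alpha$, but never on $\Theta$ or the candidate mean.

**Adjusted moments.** For a candidate $\mu$ and a multi-index $\beta$, let $m_\beta=n^{-1}\sum_i(X_i-\mu)^\beta$. Write $m_1$ for the vector of first moments and $m_2$ for the matrix of second moments. With $\mathbf e_j$ the coordinate vectors, define

$$
b=m_2^{-1}m_1,\qquad T_\beta=m_\beta-\sum_{j=1}^pb_jm_{\beta+\mathbf e_j},\qquad U=\sqrt n\,T_2^{1/2}b. \tag{2}
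$$

Here $T_\beta=0$ for $|\beta|=1$, and $T_2$ is the matrix of adjusted second moments. If $m_2$ or $T_2$ is not positive definite, set $(U,T)=0$.

At $\mu=\mu_0$, the array $T=(T_\beta)_{|\beta|\ge2}$ estimates $\theta=(\mathbb EY_1^\beta)_{|\beta|\ge2}$. Every function of $t=(t_\beta)$ below involves finitely many coordinates, and their number does not depend on $n$. We write $|t|$ for the maximum norm over all coordinates up to a fixed, sufficiently large order.

Call a Borel function of $t$ *universal* if it does not depend on $F,n,\Theta$ and is $C^\infty$ near $\theta$ for every $F$ satisfying (A1)–(A4). Let $\zeta$ be a centred Gaussian array, independent of $G$, with the covariances of the residuals

$$
Y_1^\beta-\mathbb E(Y_1^\beta Y_1^\top)\Sigma^{-1}Y_1 .
$$

Put $\tau=\theta+\zeta/\sqrt n$.

**Lemma 2.4 (Edgeworth expansion).** Fix $d\ge2$ and take $\mu=\mu_0$. The covariance matrix of $(\zeta_\beta)_{|\beta|\le d}$ is nonsingular. There are polynomials $P_j(u,v;\theta)$ in $(u,v)$, whose coefficients are universal functions of $\theta$, such that

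$$
\mathbb E\psi(U,T)=\mathbb E\Big[\psi(G,\tau)\Big\{1+\sum_{j=1}^{2k}n^{-j/2}P_j(G,\zeta;\theta)\Big\}\Big]+O(n^{-k}).
$$

This holds uniformly over Borel $\psi$ with $|\psi|\le1$ that involve moments of order at most $d$.

**A polynomial version of the ratio.** The EL multiplier at $\mu+y$ solves

$$
\frac1n\sum_i\frac{X_i-\mu-y}{1+\lambda^\top(X_i-\mu-y)}=0 .
$$

Expand the denominator as a geometric series. Substitute $m_\beta=T_\beta+\sum_jb_jm_{\beta+\mathbf e_j}$ repeatedly, and discard terms of total degree above $N=2k+1$ in $(\lambda,y,b)$. The left side becomes a polynomial

$$
\Pi(\lambda,y,b;T)=T_2b-y-T_2\lambda+\text{terms of degrees }2,\ldots,N.
$$

Successive substitution gives a unique polynomial $\lambda^N(b,y;t)=b-t_2^{-1}y+\cdots$, of degree at most $N$, for which $\Pi(\lambda^N,y,b;t)$ has no terms of degree at most $N$. Taking $b=t_2^{-1/2}u/\sqrt n$ and $y=t_2^{1/2}h/\sqrt n$, define

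$$
\begin{aligned}
D_n(u,t,h)&=2n\int_0^1y^\top\lambda^N(b,sy;t)\,ds\\
&=2h^\top u-\|h\|^2+\sum_{j=1}^{N-1}n^{-j/2}h^\top\pi_j(u,h;t).
\end{aligned}\tag{3}
$$

Each $\pi_j$ is a vector polynomial, homogeneous of degree $j+1$ in $(u,h)$, with universal coefficients. Put

$$
\Lambda_n(u,t)=\max\big\{D_n(u,t,h):\ h\in\sqrt n\,t_2^{-1/2}(\Theta-\mu),\ \|h\|\le3\rho\big\}.
$$

This function is nonnegative and upper semicontinuous where $t_2$ is positive definite. Set it equal to zero elsewhere.

Let $\Phi_n$ be the law of $G$ given $\|G\|\le\rho$. For $0<s<1$, let $q_n(t,s)$ be the lower $s$-quantile of $\Lambda_n(\cdot,t)$ under $\Phi_n$. For other $s$, set $q_n(t,s)=0$.

**Lemma 2.5 (Reduction and absence of atoms).** Let $\mu$ be a non-isolated point of $\Theta$, and fix $A>0$. Parts (a) and (b) hold for large $n$, uniformly over $|t-\theta|\le An^{-1/4}$.

(a) Under $\Phi_n$, the variable $\Lambda_n(\cdot,t)$ has no atom in $(0,\infty)$, and its mass at zero is at most $1/2+o(1)$.

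(b) $\sup_x|\Phi_n\{\Lambda_n(\cdot,t)\le x\}-H_{n,\mu}(x)|=O(\rho n^{-1/4})$.

(c) If $\mu=\mu_0$, then uniformly over Borel functions $c\ge0$ of moments up to a fixed order,

$$
\mathbb P\{\ell_{\Theta,n}(\mu_0)\le c(T)\}=\mathbb P\{\|U\|\le\rho,\ \Lambda_n(U,T)\le c(T)\}+O(n^{-k}).
$$

**Estimating the coverage error.** The correction terms in Lemma 2.4 involve the unknown $\theta$. The next lemma replaces them by the mean of a known function of $\tau$, without any continuity assumption on $\psi$. Write

$$
\Phi_n\psi(t)=\int\psi(u,t)\,\Phi_n(du),\qquad \bar{\mathbb E}g(\tau)=\mathbb E[g(\tau)\mathbf 1\{|\zeta|\le\rho\}],
$$

$$
\|g\|_A=\sup\{|g(t)|:\ |t-\theta|\le An^{-1/4}\}.
$$

**Lemma 2.6 (Correction operator).** Fix $d\ge2$. Consider Borel functions $\psi(u,t)$ that involve moments of order at most $d$, satisfy $|\psi|\le1$, and vanish for $\|u\|>\rho$. There are linear operators $\mathcal R_n^d$, not depending on $F$ or $\Theta$, that map these functions to Borel functions of $t$ and have the following properties. At $\mu=\mu_0$, uniformly in $\psi$,

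$$
\mathbb E\psi(U,T)=\bar{\mathbb E}\{\Phi_n\psi(\tau)+\mathcal R_n^d\psi(\tau)\}+O(n^{-k}). \tag{4}
$$

For each fixed $A$ and all large $n$,

$$
\|\mathcal R_n^d\psi\|_A\le n^{-1/5}\big\|\Phi_n|\psi|\big\|_{A+1}. \tag{5}
$$

The proof constructs $\mathcal R_n^d$ from finitely many Gaussian integrals and finite differences.

**The critical value.** Start from $s_0\equiv1-\alpha$ and $\psi_{-1}=0$. For $j=0,\ldots,J$, where $J=5k$, define

$$
\begin{aligned}
\psi_j(u,t)&=\mathbf 1\{\|u\|\le\rho,\ \Lambda_n(u,t)\le q_n(t,s_j(t))\},\\
e_j&=\mathcal R_n^{d_j}(\psi_j-\psi_{j-1}),\qquad s_{j+1}=s_j-e_j .
\end{aligned}\tag{6}
$$

Here $d_j$ is the largest moment order used in the construction of $\psi_0,\ldots,\psi_j$. Finally, put

$$
\hat c_{n,k}(\mu)=q_n(T,s_J(T)),\qquad C_{n,k}=\{\mu\in\Theta:\ \ell_{\Theta,n}(\mu)\le\hat c_{n,k}(\mu)\}.
$$

The critical value is not randomized. It depends only on $n,k,\alpha$, the set $\Theta-\mu$, and finitely many sample moments about $\mu$.

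**Theorem 2.7 (Uniform coverage of arbitrary order).** Assume (A1)–(A4). Let $0<\alpha<1/2$ and $k\ge1$.

(a) There is a constant $C=C(F,k,\alpha)$ such that, for every $n$, every closed $\Theta\subset\mathbb R^p$ and every non-isolated $\mu_0\in\Theta$,

$$
|\mathbb P(\mu_0\in C_{n,k})-(1-\alpha)|\le Cn^{-k}.
$$

(b) With probability $1-O(n^{-k})$,

$$
H_{n,\mu}\{\hat c_{n,k}(\mu)\}=1-\alpha+O(n^{-1/5})
$$

simultaneously for all closed $\Theta$ and all non-isolated $\mu\in\Theta$ with $\|\mu-\mu_0\|\le n^{-1/4}$.

Part (b) shows that the correction preserves the first-order region. At every nearby candidate, it uses asymptotically the same Gaussian quantile that one would use if $\Sigma$ were known.

*Proof.* It suffices to consider large $n$. We first show by induction that, for every fixed $A$ and all large $n$,

$$
\|e_j\|_A\le n^{-(j+1)/5},\qquad j=0,\ldots,J. \tag{7}
$$

For $j=0$ this is (5). Suppose that it holds up to $j-1$. On $|t-\theta|\le(A+1)n^{-1/4}$, each of $s_0,\ldots,s_j$ is then $1-\alpha+O(n^{-1/5})$. Since $1/2<1-\alpha<1$, Lemma 2.5(a) gives

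$$
\Phi_n\psi_i(t)=s_i(t),\qquad i\le j. \tag{8}
$$

For fixed $t$, the functions $\psi_j$ and $\psi_{j-1}$ are indicators of nested sets. Therefore

$$
\Phi_n|\psi_j-\psi_{j-1}|=|s_j-s_{j-1}|=|e_{j-1}|.
$$

Applying (5) proves (7) for $j$, and (8) follows for all $i\le J$.

Now take $\mu=\mu_0$. Apply (4) to each difference $\psi_j-\psi_{j-1}$ and add the results. On $|\zeta|\le\rho$ we have $|\tau-\theta|\le n^{-1/4}$, so (7) and (8) apply. Since $s_J=1-\alpha-\sum_{j<J}e_j$,

$$
\begin{aligned}
\mathbb E\psi_J(U,T)&=\bar{\mathbb E}\Big\{s_J(\tau)+\sum_{j=0}^Je_j(\tau)\Big\}+O(n^{-k})\\
&=\bar{\mathbb E}\{1-\alpha+e_J(\tau)\}+O(n^{-k})=1-\alpha+O(n^{-k}).
\end{aligned}
$$

Lemma 2.5(c), with $c(t)=q_n(t,s_J(t))$, proves (a).

For (b), the Edgeworth expansion in Section A.3 shows that, with probability $1-O(n^{-k})$, all the required sample moments about $\mu_0$ are within $\rho/\sqrt n$ of their expectations. On this event, (2) gives $|T-\theta|\le An^{-1/4}$ for all $\|\mu-\mu_0\|\le n^{-1/4}$, with $A$ fixed. Statements (7) and (8) are deterministic and uniform in $\Theta-\mu$. Combining them with Lemma 2.5(b) proves (b). ∎

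## 3 Discussion

The lack of smoothness at a boundary does not limit the attainable order of coverage. It is a real feature of the problem: for $\eta^2<x$, the probability $\mathbb P\{Q_\eta(G)\le x\}$ exceeds the $\chi^2_2$ probability by an amount of order $(x-\eta^2)^{5/2}$ as $\eta^2\uparrow x$, whereas for $\eta^2\ge x$ the two agree. Recursion (6) avoids this singularity because it uses only the nesting of acceptance regions.

Theorem 2.7 is uniform in the constraint and in the position of the mean, for a fixed error law and dimension. Uniformity over all error laws is impossible for informative regions (Bahadur and Savage, 1956). The number of sample moments in (6) grows quickly with $k$, and we have not studied the finite-sample performance of the recursion. Composite hypotheses with a nuisance parameter near the boundary are not covered. Under third moments, Theorem 2.2 gives the rate $n^{-1/3}$, which we do not claim to be optimal for convex constraints.

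## Appendix A

### A.1 Proof of Lemma 2.1

For small $\varepsilon_0$ we have $M\ge n^{-1/2}(\operatorname{tr}S)^{3/2}\ge1/(3\sqrt n)$, and hence $R^3/\sqrt n\le3\varepsilon$. For $\|h\|\le3R$ it follows that

$$
\Big\|\sum_iz_iz_i^\top-I\Big\|\le C\varepsilon,\qquad\sum_i\|z_i\|^3\le CM,\qquad R\max_i\|z_i\|\le C\varepsilon^{1/3}.
$$

Thus, on $\|\lambda\|\le20R$, we have $|\lambda^\top z_i|\le1/2$ and

$$
\mathcal J:=\sum_i\frac{z_iz_i^\top}{(1+\lambda^\top z_i)^2}=I+O(\varepsilon).
$$

The strictly concave function $g(\lambda)=2\sum_i\log(1+\lambda^\top z_i)$ has $g(0)=0$ and $\nabla g(0)=2(W-h)$. Hence $g(\lambda)\le8R\|\lambda\|-\|\lambda\|^2/2$ on this ball. The bound is negative on its boundary, so $g$ has an interior maximizer $\lambda(h)$. It is smooth by the implicit function theorem.

The weights $\{n(1+\lambda^\top z_i)\}^{-1}$ solve the EL problem, and $f(h)=g(\lambda(h))$. They sum to one, so $\nabla f=-2\lambda$. Differentiating the multiplier equation and using $\sum_iz_i(1+\lambda^\top z_i)^{-2}=-\mathcal J\lambda$ gives

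$$
\nabla^2f=2(\mathcal J^{-1}+\lambda\lambda^\top/n)=2I+O(\varepsilon).
$$

This proves (a).

Put $u=\lambda(0)$. Since $\nabla f(W)=0$, part (a) gives, for some $\varepsilon_1=C\varepsilon\le1/10$,

$$
\|u-W\|\le\varepsilon_1R,\qquad \big|f(0)-f(h)-2h^\top u+\|h\|^2\big|\le\varepsilon_1\|h\|^2\quad(\|h\|\le3R).
$$

For $\|h\|\ge3R$, both $2h^\top u-(1\pm\varepsilon_1)\|h\|^2$ are negative. Therefore $f(h)>f(0)$ on $\|h\|=3R$, and by convexity also beyond that sphere.

Let $K=K_n(\mu_0)$. Since $0\in K$, all the relevant suprema over $K$ may be restricted to the ball. Using $\sup_{h\in K}(2h^\top u-s\|h\|^2)=sQ_K(u/s)$, we obtain

$$
(1+\varepsilon_1)Q_K\Big(\frac u{1+\varepsilon_1}\Big)\le\ell_{\Theta,n}(\mu_0)\le(1-\varepsilon_1)Q_K\Big(\frac u{1-\varepsilon_1}\Big).
$$

As $Q_K\ge0$, part (b) holds with $U^\pm=u/(1\mp\varepsilon_1)$. ∎

### A.2 Proof of Proposition 2.3

Transform linearly so that $Y_i$ has identity covariance and first coordinate $(Z_i-\mathbb EZ_i)/\sigma$. Put $\epsilon=n^{-1/2}$ and $\kappa_{abc}=\mathbb EY_aY_bY_c$ for a generic observation $Y$. Write $\kappa(w)=\sum\kappa_{abc}w_aw_bw_c$ and

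$$
B_{ab}=\sqrt n\Big(n^{-1}\sum_iY_{ia}Y_{ib}-\mathbf 1\{a=b\}\Big)-\sum_c\kappa_{abc}W_c .
$$

By the total-variation expansion stated in Section A.3, the law of $(W,B)$ is within $O(\epsilon^2)$ of a one-term Edgeworth density. In its Gaussian leading term, $W$ and $B$ are independent.

We work on an event of probability $1-O(\epsilon^2)$ on which $\|W\|\le\rho$ and the sample moments through order four are within $\rho\epsilon$ of their expectations. Write $\tilde O(\epsilon^2)$ for $O(\epsilon^2\rho^C)$.

**Stochastic expansion.** Lemma 2.1(a) justifies the usual Taylor expansion

$$
\ell_n(\mu_0)=\|W\|^2-\epsilon W^\top BW-\tfrac13\epsilon\kappa(W)+\tilde O(\epsilon^2).
$$

By the profile identity of Garg (2026, Lemma 2.1), $\ell_{\Theta,n}(\mu_0)=\ell_n(\mu_0)-\mathbf 1\{\bar Z<0\}\ell_{Z,n}(0)$, where $\ell_{Z,n}$ is the scalar EL ratio of the differences. The corresponding scalar expansion shows that the subtracted term equals

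$$
(W_1+\eta)_-^2\{1-\epsilon B_{11}-\tfrac13\epsilon\gamma(W_1-2\eta)\}+\tilde O(\epsilon^2).
$$

Define $\tilde W=W+\epsilon q(W,B)$ by

$$
q_1=-W_1(B_{11}/2+\gamma W_1/6),\qquad 2W^\top q=-W^\top BW-\kappa(W)/3 .
$$

The second equation determines a polynomial $q_2$, because every remaining monomial contains $W_2$. With $\omega=\gamma(\tilde W_1+2\eta)/6-B_{11}/2$, substitution gives, for $\eta\le2\rho$,

$$
\begin{aligned}
\ell_{\Theta,n}(\mu_0)&=\|\tilde W\|^2-(\tilde W_1+\eta+\epsilon\eta\omega)_-^2+\tilde O(\epsilon^2)\\
&=Q_\eta(\tilde W)+2\epsilon\eta\omega(\tilde W_1+\eta)_-+\tilde O(\epsilon^2).
\end{aligned}
$$

Put $W_1^*=\tilde W_1-\epsilon\omega(\tilde W_1+\eta)_-$ and $W_2^*=\tilde W_2$. This map preserves each side of the line $w_1=-\eta$, and $Q_\eta(w)=w_2^2-2\eta w_1-\eta^2$ on $w_1<-\eta$. Hence

$$
\ell_{\Theta,n}(\mu_0)=Q_\eta(W^*)+\tilde O(\epsilon^2). \tag{9}
$$

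For $\eta>2\rho$ the constraint is inactive and $W^*=\tilde W$, so (9) holds as well.

**Distribution of $W^*$.** For fixed $B$, both transformations are injective and piecewise smooth on the region considered. A change of variables $w\mapsto w+\epsilon q(w)$ adds $-\epsilon\operatorname{div}(\phi_2q)$ to the Edgeworth density, up to $\tilde O(\epsilon^2)$ in $L^1$. Here $\phi_2(w)=\phi(w_1)\phi(w_2)$. Both displacements are affine in $B$, so integrating out $B$ amounts to setting $B=0$ in them.

The Edgeworth factor of $W$ is $1+\epsilon\{\kappa(w)/6-\sum_{a,b}\kappa_{abb}w_a/2\}$. At $B=0$,

$$
w^\top q=-\kappa(w)/6,\qquad\operatorname{div}q=-(\gamma/3+\kappa_{122}/2)w_1-\kappa_{222}w_2/3 .
$$

Consequently, for a constant $c_2$, the law of $W^*$ is within $\tilde O(\epsilon^2)$ in total variation of

$$
\phi_2(w)(1+\epsilon c_2w_2)+\frac{\epsilon\gamma}{6}\phi(w_2)\frac{\partial}{\partial w_1}\Big[\phi(w_1)\big\{1-(w_1+\eta)(w_1+2\eta)\mathbf 1\{w_1<-\eta\}\big\}\Big].
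$$

Integrate this over $\{Q_\eta\le x\}$. The $c_2$ term vanishes by symmetry. For $w_2=v$ and $y=x-v^2$, the section in $w_1$ is empty if $y<0$, is $[-\sqrt y,\sqrt y]$ if $0\le y\le\eta^2$, and is $[-z,\sqrt y]$ if $y>\eta^2$. When $\eta=0$, take $z=\infty$. The symmetric sections contribute no correction, and the others give $\epsilon\gamma\Psi_\eta(x)/6$.

It remains to remove the error in (9). For $s\ge1$, the inequality $sQ_K(g/s)\le Q_K(g)$ gives $\{Q_\eta\le sx\}\subset s\{Q_\eta\le x\}$. Therefore $\mathbb P\{x<Q_\eta(G)\le sx\}\le C(s-1)$. For $x\ge x_0$, the error in (9) thus changes the probability by $\tilde O(\epsilon^2)$. ∎

### A.3 Proof of Lemma 2.4

We use Theorem 19.5 of Bhattacharya and Ranga Rao (1976). Suppose that i.i.d. centred vectors have nonsingular covariance and a finite moment of integer order $s\ge3$, and that some convolution power of their law has a nonzero absolutely continuous component. Then the law of their normalized sum differs in total variation by $o(n^{-(s-2)/2})$ from its Edgeworth expansion through order $n^{-(s-2)/2}$.

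Let $\mathcal M(y)\in\mathbb R^D$ list the monomials of degrees $1,\ldots,d+1$. By (A4), no nonconstant polynomial in $Y_1$ is almost surely constant. Thus $\mathcal M(Y_1)$ and the residual vector defining $\zeta$ have nonsingular covariances.

The vectors $\partial_j\mathcal M(y)$, for $j\le p$ and $y\in\mathbb R^p$, span $\mathbb R^D$. Hence the polynomial map $(y_1,\ldots,y_D)\mapsto\sum_i\mathcal M(y_i)$ has full rank at some point, and therefore Lebesgue-almost everywhere. It sends the product of the absolutely continuous components of $F$ to a nonzero absolutely continuous measure. The cited theorem applies with $s=2k+2$. In particular, a sample moment differs from its expectation by more than $\rho/\sqrt n$ with probability $O(n^{-k})$.

Consider the map

$$
(m_\beta)_{1\le|\beta|\le d+1}\longmapsto\big(T_2^{1/2}b,\ (T_\beta)_{2\le|\beta|\le d},\ (m_\beta)_{|\beta|=d+1}\big).
$$

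It is smooth near the true moments. Its Jacobian there is block triangular, with diagonal blocks $\Sigma^{-1/2},I,I$, so it is a local diffeomorphism.

Change variables in the Edgeworth density on the region where the moment deviations are at most $\rho/\sqrt n$, as in Bhattacharya and Ghosh (1978, Lemma 2.1). Expand the inverse map, its Jacobian and the density through order $n^{-k}$. The $L^1$ remainder is $O(\rho^Cn^{-k-1/2})$, and Gaussian tails outside the region are smaller than every power of $1/n$. The coefficients arise from the moments by algebraic operations, matrix inversion and differentiation of the matrix square root, so they are universal.

Finally, integrate out the last block. The linear parts of $U$ and $\sqrt n(T-\theta)$ are the normalized sums of $\Sigma^{-1/2}Y_i$ and of the centred residuals. These are uncorrelated, so the Gaussian leading term is the law of $(G,\zeta)$. ∎

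### A.4 Proof of Lemma 2.5

Fix $t$ with $|t-\theta|\le An^{-1/4}$, and put $K=\sqrt n\,t_2^{-1/2}(\Theta-\mu)$. For $c\ge0$ and $\|u\|\le\rho$, define

$$
g(u,t,c)=\sup_{h\in K,\ 0<\|h\|\le3\rho}\frac{D_n(u,t,h)-c}{\|h\|}.
$$

Then $\Lambda_n\le c$ if and only if $g\le0$. We claim that, for all $\epsilon\ge0$,

$$
\Phi_n\{u:\ |g(u,t,c)|\le\epsilon\}\le C\epsilon. \tag{10}
$$

By (3), each function in the supremum has $u$-gradient $2h/\|h\|+o(1)$, uniformly. Assign each $h$ to one of the $2p$ signed coordinate directions having inner product at least $p^{-1/2}$ with $h/\|h\|$. Then $g=\max_jg_j$, where $g_j$ is the supremum over the $j$th nonempty class.

For large $n$, the function $g_j$ increases at rate at least $p^{-1/2}$ along its assigned direction. Thus $\{|g_j|\le\epsilon\}$ meets each line in that direction in a set of length at most $2\sqrt p\,\epsilon$. Fubini's theorem and the inclusion $\{|g|\le\epsilon\}\subset\bigcup_j\{|g_j|\le\epsilon\}$ prove (10).

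We will also use the following consequence of the definition of $g$. If $D_n$ is changed by at most $\epsilon\|h\|$, the event that its maximum is at most $c$ changes only within $\{|g|\le\epsilon\}$.

**Part (a).** If $\Lambda_n=c>0$, the maximum is attained at some $h\ne0$, and so $g=0$. This event has probability zero by (10).

Since $\mu$ is not isolated, there are nonzero $h_j\in K$ with $h_j\to0$ and $h_j/\|h_j\|\to v$. If $\Lambda_n=0$, dividing (3) by $\|h_j\|$ and taking limits gives $v^\top u\le C\rho^2/\sqrt n$. This event has probability $1/2+o(1)$.

**Part (b).** The map $h\mapsto\tilde h=\Sigma^{-1/2}t_2^{1/2}h$ sends $K$ onto $K_n(\mu)$. For $\|u\|\le\rho$ and $\|h\|\le3\rho$,

$$
\big|D_n(u,t,h)-(2\tilde h^\top u-\|\tilde h\|^2)\big|\le C\rho n^{-1/4}\|h\|.
$$

For $\|h\|>3\rho$, the expression in parentheses is negative. Part (b) follows from (10) and the Gaussian tail bound.

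**Part (c).** With probability $1-O(n^{-k})$, we have $\|U\|\le\rho$ and all required sample moments are within $\rho/\sqrt n$ of their expectations. On this event $|T-\theta|\le C\rho/\sqrt n$, and Lemma 2.1 applies with $R=2\rho$.

Let $y=T_2^{1/2}h/\sqrt n$, with $\|h\|\le3\rho$. The multiplier $\lambda$ at $\mu_0+y$, in the original units, is $O(\rho/\sqrt n)$, and all denominators in its equation are at least $1/2$. The vectors $b$ and $y$ have the same order, and the required absolute sample moments are bounded. The terms discarded in forming $\Pi$ are therefore $O\{(\rho/\sqrt n)^{N+1}\}$.

Hence $\Pi(\lambda,y,b;T)$ and $\Pi(\lambda^N,y,b;T)$ both have that order. Between these two points, $\partial_\lambda\Pi=-T_2+o(1)$. It follows that

$$
\lambda-\lambda^N=O\{(\rho/\sqrt n)^{N+1}\}.
$$

Integrating $\nabla\ell_n=-2n\lambda$ along the segment from $\mu_0$ to $\mu_0+y$ gives

$$
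\big|\ell_n(\mu_0)-\ell_n(\mu_0+y)-D_n(U,T,h)\big|\le C\rho^{N+1}n^{-N/2}\|h\|\le n^{-k}\|h\|.
$$

On $\|h\|=3\rho$ we have $D_n\le-2\rho^2$. By convexity of $\ell_n$, points outside this ball do not contribute to $\ell_{\Theta,n}(\mu_0)$.

On the event considered, the two events in (c) can therefore differ only if $|g(U,T,c(T))|\le n^{-k}$. Apply Lemma 2.4 to the indicator of this set, restricted to $\|u\|\le\rho$ and $|t-\theta|\le C\rho/\sqrt n$. The Edgeworth factor is bounded there. Conditioning on $\tau$ and applying (10) bounds the probability by $O(n^{-k})$. ∎

### A.5 Proof of Lemma 2.6

Let $P(v;\theta)$ be a polynomial with universal coefficients. We first construct linear operators $\mathcal S_n^P$, not depending on $F$, such that for every bounded Borel function $a(t)$ of moments up to a fixed order,

$$
\mathbb E\{P(\zeta;\theta)a(\tau)\}=\bar{\mathbb E}\,\mathcal S_n^Pa(\tau)+O(n^{-k}\|a\|_\infty), \tag{11}
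$$

$$
\|\mathcal S_n^Pa\|_A\le Cn^{1/4}\|a\|_{A+1}. \tag{12}
$$

**Replacing the polynomial by finite differences.** Retain enough coordinates for both $P$ and $a$, and let $\phi_V$ be the density of that part of $\zeta$. The identity $v\phi_V=-V\nabla\phi_V$, applied repeatedly, gives a finite expansion

$$
P(v;\theta)\phi_V(v)=\sum_\omega c_\omega(\theta)(-\partial)^\omega\phi_V(v)
$$

with universal coefficients $c_\omega$.

For $\omega\ne0$, use polynomial interpolation on a finite grid to choose finitely many weights $w_z$, independent of $n$, such that

$$
\sum_zw_zz^{\omega'}=\omega!\,\mathbf 1\{\omega'=\omega\}\qquad\text{for }|\omega'|<(4k+1)|\omega|.
$$

With $\delta=n^{-1/(4|\omega|)}$, put

$$
\nabla_n^\omega a(t)=\delta^{-|\omega|}\sum_zw_z\,a(t+\delta z/\sqrt n).
$$

Let $\nabla_n^0$ be the identity. Then $\|\nabla_n^\omega a\|_\infty\le Cn^{1/4}\|a\|_\infty$.

Taylor's formula, applied to the Gaussian density, gives

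$$
\Big\|\delta^{-|\omega|}\sum_zw_z\phi_V(\cdot-\delta z)-(-\partial)^\omega\phi_V\Big\|_{L^1}\le C\delta^{4k|\omega|}=Cn^{-k}.
$$

Translating the integration variable now yields

$$
\mathbb E\{P(\zeta;\theta)a(\tau)\}=\sum_\omega c_\omega(\theta)\,\mathbb E\nabla_n^\omega a(\tau)+O(n^{-k}\|a\|_\infty).
$$

No smoothness of $a$ has been used.

**Replacing $\theta$ by $\tau$.** On $|\zeta|\le\rho$, Taylor's formula gives

$$
c_\omega(\theta)=c_\omega(\tau)-\sum_{i=1}^{2k}n^{-i/2}P_{\omega i}(\zeta;\theta)+O(\rho^{2k+1}n^{-k-1/2}),
$$

where the $P_{\omega i}$ are polynomials with universal coefficients. Gaussian tails outside $|\zeta|\le\rho$ are negligible. Therefore

$$
\begin{aligned}
\mathbb E\{P(\zeta;\theta)a(\tau)\}={}&\bar{\mathbb E}\sum_\omega c_\omega(\tau)\nabla_n^\omega a(\tau)\\
&-\sum_{\omega,i}\mathbb E\big\{P_{\omega i}(\zeta;\theta)\,n^{-i/2}\nabla_n^\omega a(\tau)\big\}+O(n^{-k}\|a\|_\infty).
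\end{aligned}\tag{13}
$$

Each term in the second sum has the same form as the left side. In it, $a$ is replaced by a function with supremum norm at most $Cn^{-1/4}\|a\|_\infty$.

Apply (13) to these terms in turn, enlarging the finite set of coordinates when necessary. After $4k$ rounds, the remaining terms total $O(n^{-k}\|a\|_\infty)$. Define $\mathcal S_n^Pa$ as the signed sum of the functions collected under $\bar{\mathbb E}$. This proves (11).

Each collected function is a universal coefficient, bounded near $\theta$, times a finite linear combination of translates of $a$. The translations are $O(n^{-1/2})$, and the weights have absolute sum $O(n^{1/4})$. This proves (12) for large $n$.

**Definition of $\mathcal R_n^d$.** Write the polynomials of Lemma 2.4 as $P_j(u,v;\theta)=\sum_\kappa u^\kappa P_{j\kappa}(v;\theta)$, and put

$$
a_\kappa(t)=\int\psi(u,t)u^\kappa\,\Phi_n(du),\qquad\mathcal R_n^d\psi=\sum_{j=1}^{2k}\sum_\kappa n^{-j/2}\mathcal S_n^{P_{j\kappa}}a_\kappa .
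$$

The functions $a_\kappa$ are uniformly bounded, and $\mathbb P(\|G\|>\rho)$ is smaller than every power of $1/n$. Thus Lemma 2.4 and (11) give (4).

Finally, $|a_\kappa|\le\rho^{|\kappa|}\Phi_n|\psi|$. By (12),

$$
\|\mathcal R_n^d\psi\|_A\le Cn^{-1/4}\rho^C\big\|\Phi_n|\psi|\big\|_{A+1},
$$

which implies (5) for all large $n$. ∎
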